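# Learning hierarchical independent components: polynomial-time recovery on an unknown tree of any depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical Independent Component Analysis (HICA) builds a non-orthogonal basis of $\mathbb R^p$ by merging pairs of variables along a tree. We ask how many observations are needed to separate independent sources in polynomial time when the mixing matrix is such a basis and the tree is unknown. For unstructured mixing matrices the benchmark is of order $p^2$. We consider noiseless mixtures of sub-Gaussian sources with kurtoses bounded away from zero. We prove that $p$ observations suffice, up to logarithmic factors, on every tree, provided that the correlations of the merged pairs stay at an inverse polynomial distance from $\pm1$. The basis may be dense, and it may be exponentially ill-conditioned. The error in operator norm is minimax optimal up to logarithmic factors. The result extends to mixing matrices whose off-diagonal blocks along an unknown tree have rank at most $w$. If the correlation matrix is polynomially conditioned, about $pw$ observations then suffice, and about $p+w^2$ if the kurtoses have a common sign.

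**Keywords:** Blind Source Separation, Independent Component Analysis, Polar decomposition, Rank-width, Sample complexity, Treelets

## 1. Introduction

A structural assumption on high-dimensional data can help in two ways. It can reduce the information needed to estimate a model, and it can make that information easier to extract. In this paper we show that the hierarchical bases of Secchi, Vantini and Zanini [15] help in the second way.

We work with the Blind Source Separation model
$$\mathbf X=B\mathbf S, \tag{1}$$
where $B$ is an unknown invertible $p\times p$ matrix, $p\ge2$. The sources $S_1,\dots,S_p$ are independent, with zero mean and unit variance. Their kurtoses are $\gamma_v=E[S_v^4]-3$. Throughout we assume that, for a fixed $\nu\ge2$,
$$\big(E|S_v|^q\big)^{1/q}\le\nu\sqrt q\quad(q\ge2),\qquad |\gamma_v|\ge1/\nu. \tag{2}$$
From $n\ge3$ independent realizations of $\mathbf X$ we seek an unmixing matrix $\widehat W$. Its error is
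$$\ell(\widehat W,B)=\min_Q\|Q\widehat WB-I\|,$$
where $Q$ ranges over signed permutation matrices and $\|\cdot\|$ is the operator norm. This loss controls all sources, and all their linear combinations, at once.

The closest earlier result is due to Auddy and Yuan [2]. They show that a sample of order $p$ is enough for Independent Component Analysis (ICA) if computation is unlimited. They give a polynomial-time estimator that works from order $p^2$, and show that low-degree polynomial estimators need $p^2$ observations, up to logarithmic factors. Other routes to source separation use sparse generic mixing matrices [1] or data from several environments [3].

Vempala and Xiao [18] state a nearly linear bound for arbitrary $B$. Their argument estimates, to additive accuracy, the numerator and denominator of a covariance reweighted by $e^{\mathrm iu'\mathbf X}$, with $\|u\|^2$ of order $p/\mathrm{polylog}\,p$. The denominator is exponentially small in $\|u\|^2$, so additive accuracy does not control the ratio. We therefore take the quadratic bound of [2] as the benchmark.

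Treelets [9] and HICA [15] restrict the basis to be a product of $p-1$ transformations of pairs of variables. Their consistency theory concerns block models, in which each group of variables shares one latent factor. Remark 2 of [15] notes that mixtures of different sources are not covered. This leaves a natural question. *If $B$ is any basis that HICA could output, on an unknown tree, is the quadratic barrier still there?*

Three things make the question difficult. The tree may have depth $p-1$, so $B$ need not be sparse. Merges may be too weak to detect, so the tree itself cannot be recovered. Finally, well-conditioned non-orthogonal steps can multiply to an exponentially ill-conditioned basis.

We show that under (2) the barrier disappears, as long as the merged pairs are not extremely correlated. If $\rho_l$ is the correlation of the pair merged at step $l$, then, up to logarithmic factors,
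$$n\gtrsim p+\sum_{l=1}^{p-1}\log\frac1{1-\rho_l^2}$$
observations suffice to reach the optimal error $\sqrt{p/n}$ in polynomial time. The estimator is a new procedure, different from the greedy algorithm of [15], and its output is not constrained to be hierarchical.

The main idea is that symmetric whitening approximately preserves the hierarchy. Whichever $m$ sources remain to be found, they split into groups of about $p/m$ sources that interact weakly. Finding these groups costs about $m\cdot p/m=p$ observations.

The rest of the paper has the following plan. Section 2 describes hierarchical bases and a wider class of matrices containing them. Section 3 presents the algorithm, and Section 4 states the theoretical results. Section 5 applies them in three scenarios, and Section 6 concludes.

## 2. Hierarchical bases and their width

We first recall the form of the bases produced in [15]. Start from the set of active indices $\mathfrak A^{(0)}=\{1,\dots,p\}$. For $l=1,\dots,p-1$:

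1. choose two distinct indices $\alpha_l,\beta_l\in\mathfrak A^{(l-1)}$;
2. choose a matrix $B_l$ equal to the identity except for an invertible $2\times2$ block on $\alpha_l,\beta_l$;
3. set $\mathfrak A^{(l)}=\mathfrak A^{(l-1)}\setminus\{\beta_l\}$.

We call $B=B_1\cdots B_{p-1}$ a *hierarchical basis*. The class contains every HICA or Treelet basis, at every level of the tree. It is closed under rescaling of the columns, so unit source variances are no restriction. Under model (1), put $\mathbf Y^{(l)}=B_{l+1}\cdots B_{p-1}\mathbf S$. Thus $\mathbf Y^{(0)}=\mathbf X$, and $\rho_l$ is the correlation between $Y^{(l-1)}_{\alpha_l}$ and $Y^{(l-1)}_{\beta_l}$.

Our analysis uses only a rank property of these bases. Consider a rooted binary tree whose $2p$ leaves are the rows and the columns of a matrix $B$. If a node has the rows $V$ and the columns $N$ below it, its *cut rank* is
$$\operatorname{rank}B_{V,N^c}+\operatorname{rank}B_{V^c,N}=\operatorname{rank}(D_VB-BD_N),$$
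where $D_V,D_N$ are coordinate projections. The *width* $w$ of $B$ is the minimum, over all trees, of the largest cut rank. This is a real matrix version of rank-width [12].

For invertible $B$ we have $1\le w\le p$. The width is unchanged by rescaling rows or columns. It is also unchanged by inversion, since $D_VB-BD_N=B(B^{-1}D_V-D_NB^{-1})B$.

Finally, let $\kappa$ be the condition number of the correlation matrix of $\mathbf X$, and let
$$\mathcal I=-\tfrac12\log\det\operatorname{Corr}(\mathbf X).$$
This is the mutual information among the coordinates of a Gaussian vector with the same covariance. We always have $0\le\mathcal I\le\frac p2\log\kappa$, and $\mathcal I$ can be far smaller than this upper bound.

## 3. The algorithm

Write $L=\log n$. The algorithm uses a small constant $\varepsilon$ and a large constant $C_*$, both depending only on $\nu$. Set
$$\tau=C_*L^6/\sqrt n,\qquad \eta=\tau\sqrt p .$$
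The sample is split into $O(L^2)$ equal batches, and each *fresh* estimate uses a new batch. Running times refer to exact real arithmetic with spectral decompositions. A *leading* eigenvector is a unit eigenvector for an eigenvalue of largest absolute value.

**Whitening.** One batch gives the diagonal matrix $\widehat D$ of inverse estimated standard deviations. A second gives the sample second-moment matrix $\widehat\Sigma$ of $\widehat D\mathbf X$. All other observations are multiplied by $W_0=\widehat\Sigma^{-1/2}\widehat D$. It matters that the square root is the symmetric one.

The whitened data have mixing matrix $A=W_0B$, with columns $a_v$. We compare it with the orthogonal polar factor
$$O=(\bar B\bar B')^{-1/2}\bar B,\qquad \bar B=\widehat DB,$$
whose columns are $o_v$.

**Cumulants.** The fourth cumulant tensor of the whitened data is $T=\sum_v\gamma_va_v^{\otimes4}$. We estimate it by Good's formula [5]. From four whitened observations form
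$$Z=\big(\mathbf X^{(1)}-\mathbf X^{(2)}+\mathrm i(\mathbf X^{(3)}-\mathbf X^{(4)})\big)/\sqrt2,$$
and let $\widehat T$ be the average of $\operatorname{Re}Z^{\otimes4}$ over the disjoint quadruples of a batch. For a matrix $G$, let $T(G)$ be the matrix obtained by contracting two indices of $T$ with $G$. Write $T(x,y)=T(xy')$.

**Rounds.** The algorithm keeps a list of unit vectors, initially empty, which estimate distinct columns of $O$. Let $m$ be the number of columns still missing. Let $P$ be the projection on the orthogonal complement of the list, and put $x_i=Pe_i$. There are two variants, with group size
$$k=\min\{m,\lfloor\varepsilon^4/(m\tau^2)\rfloor\}\ \ \text{(variant I)},\qquad k=\min\{m,\lfloor\varepsilon^2/\tau\rfloor\}\ \ \text{(variant II)}.$$
In both, $k\tau\le\varepsilon^2$. Put $\theta=\varepsilon/k$. A round has four steps.

1. *Group the variables.* With fresh estimates compute the similarities
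$$\widehat\alpha_{ij}=\big\langle P\widehat T_1(x_i,x_j)P,\ P\widehat T_2(x_i,x_j)P\big\rangle\ \ \text{(I)},\qquad \widehat\alpha_{ij}=|x_j'\widehat T(x_i,x_i)x_j|\ \ \text{(II)}.$$
Let $J_i=\{j:\widehat\alpha_{ij}>2\theta\|x_i\|^2\|x_j\|^2\}$ and $K_i=\sum_{j\in J_i}x_jx_j'$. Let $U_i$ be the span of the eigenvectors of $K_i$ with eigenvalue at least $1/2$, and $\Pi_i$ the projection on it.

2. *Solve a small ICA problem in each $U_i$.* Compress a fresh operator $G\mapsto\widehat T(G)$ to the symmetric matrices with range in $U_i$. Let $\mathcal V_i$ be the span of its eigenvectors with eigenvalues of absolute value at least $1/(2\nu)$. Draw $\lceil np^{1/\varepsilon}\rceil$ standard Gaussian elements $G$ of $\mathcal V_i$. With one more fresh estimate, take a leading eigenvector of each $\Pi_i\widehat T(G)\Pi_i$ as a candidate.

3. *Test the candidates.* With a fresh estimate, accept a candidate $y$ if the two largest singular values of $\widehat T(y,y)$ differ by at least $1/(2\nu)$. Add a leading eigenvector of that matrix to the list, unless its inner product with a listed vector exceeds $1/2$ in absolute value.

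4. *Refine.* Repeat $\lceil\log_2n\rceil$ times, each time with a fresh estimate: replace every listed vector $y$ by $\widehat T(y,y)y$, normalized.

We stop when $m=0$, or after $\lfloor\log_2p\rfloor+1$ rounds. If $\widehat O$ collects the listed vectors, the output is $\widehat W=\widehat O'W_0$. The tree, $w$, $\mathcal I$ and $\kappa$ are not inputs. For fixed $\nu$ the running time is polynomial in $n$ and $p$.

Step 2 combines the cumulant eigenmatrices of [4] with Gaussian rounding [10], in the spirit of the initialization in [2]. Step 4 is the kurtosis iteration of FastICA [7]. The saving in sample size comes from step 1 and from the localization result below.

## 4. Theoretical results

We begin with two structural facts, Lemmas 1 and 2. Lemmas 3 and 4 control the sampling errors, and Lemma 5 analyzes one round. Together they give Theorem 6. All proofs are in Appendix A.

**Lemma 1.** *A hierarchical basis has width at most $2$, and $\mathcal I=\frac12\sum_{l}\log\frac1{1-\rho_l^2}$.*

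The polar factor of a matrix of small width need not have small width. Nevertheless, any set of its columns is close to a block diagonal matrix, and a few very small singular values do no harm. The proof uses rational approximation of the sign function, which is known to yield low-rank blocks for banded matrices [8].

**Lemma 2.** *Let $\bar B$ be invertible, with width at most $w$, norm at most $2\sqrt p$ and polar factor $O$. Let $R$ be a set of $m\ge1$ columns and $0<\varepsilon<1$. Let $s\ge0$ be such that at most $\varepsilon m$ singular values of $\bar B$ are smaller than $e^{-s}$. Suppose that the integer $k$ satisfies*
$$k\ge\min\{m,\ C_0\,w(s+\log p)/\varepsilon\}, \tag{3}$$
*where $C_0$ is an absolute constant. Then the rows, together with the columns in $R$, can be partitioned into groups with at most $k$ columns each, so that*
$$\sum_{v\in R}\ \sum_{i\text{ not in the group of }v}O_{iv}^2\le6\varepsilon m. \tag{4}$$

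Empirical whitening finds this polar factor regardless of conditioning. The next lemma is a form of Mathias' bound for the matrix square root [11]. We include a short proof.

**Lemma 3.** *If $\widehat\Sigma=\bar B(I+E)\bar B'$ with $E$ symmetric and $\|E\|\le1/2$, then $\|\widehat\Sigma^{-1/2}\bar B-O\|\le C\|E\|\log p$, for an absolute constant $C$.*

**Lemma 4.** *Fix $b\ge1$ and let $C_*$ be large enough in terms of $b$ and $\nu$. Suppose $\|A\|\le2$, and let $a\in\{1,2,3\}$. Let $\Phi$ and $\Psi$ be fixed linear maps from $(\mathbb R^p)^{\otimes a}$ and $(\mathbb R^p)^{\otimes(4-a)}$ to Euclidean spaces of dimension at most $d$, where $\tau^2d\le1$. With probability at least $1-n^{-b}$, a fresh estimate satisfies the matrix bound*
$$\|(\Phi\otimes\Psi)(\widehat T-T)\|\le\tau\sqrt d\,\|\Phi\|\,\|\Psi\|.$$

Let $O_F$ denote the columns of $O$ in a set $F$. We call the list *accurate for $F$* if, after changes of order and sign, its matrix $\widehat O_F$ satisfies $\|\widehat O_F-O_F\|\le C_1\eta$. The constant $C_1$ depends only on $\nu$ and is fixed in the proof.

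**Lemma 5.** *Suppose $\|A-O\|\le\eta\le\varepsilon$. In variant II suppose also that the kurtoses have a common sign. Assume that the list is accurate for $F$ at the start of a round, that $k\ge1$, and that $R=F^c$ has a partition as in Lemma 2. Then, with probability at least $1-n^{-2}$, the round ends with a list that is accurate for a set missing at most $m/2$ columns.*

We can now state the main result.

**Theorem 6.** *Assume (1) and (2), and let $B$ have width $w$. There is a constant $C$, depending only on $\nu$, such that*
$$\ell(\widehat W,B)\le CL^6\sqrt{p/n}$$
*with probability at least $1-1/n$, in each of the following cases:*

*(i) variant I is used and $n\ge CL^{13}\min\{w(p+\mathcal I),\,p^2\}$;*

*(ii) variant II is used, the kurtoses have a common sign, and $n\ge CL^{12}\big(p+w^2\log^2(p\kappa)\big)$.*

Part (i) and Lemma 1 answer the question of the Introduction.

**Corollary 7.** *Assume (1) and (2), and let $B$ be any hierarchical basis. Variant I satisfies the bound of Theorem 6 as soon as*
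$$n\ge CL^{13}\Big(p+\sum_l\log\frac1{1-\rho_l^2}\Big).$$
*In particular, if $1-\rho_l^2\ge p^{-a}$ for all $l$, then $n\ge C(1+a)\,pL^{14}$ suffices.*

In this last case neither the error nor the sample size can be improved by more than logarithmic factors, even with unlimited computation.

**Proposition 8.** *There are absolute constants $c,p_0>0$, and a source distribution satisfying (2), with the following property. For $p\ge p_0$, any $n$ and any estimator $\widehat W$, there is an orthogonal hierarchical basis $B$ for which*
$$\Pr\big(\ell(\widehat W,B)\ge c\min\{1,\sqrt{p/n}\}\big)\ge1/2 .$$

So, in the worst case, the hierarchy leaves the order $p$ of the statistical threshold unchanged. Its effect is to make that threshold attainable in polynomial time.

**Remark 1.** The term $w^2$ in part (ii) corresponds to the quadratic barrier for unstructured ICA. Any $w$-dimensional problem can be padded with $p-w$ simulated independent variables. The padded matrix has width at most $w$ and the same $\kappa$. Where $w^2$ dominates $p$, lowering its exponent would therefore also lower it for unstructured ICA with such sources. We do not claim this as a hardness theorem, because the lower bound of [2] concerns low-degree estimators and a larger class of sources.

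## 5. Comparison with unstructured ICA in three scenarios

**Scenario A: Treelet bases on deep trees.** Let the basis be orthogonal and hierarchical, and let the source variances, before normalization, differ by a factor at most $V$. Then $w\le2$ and $\kappa\le V^2$, so a nearly linear sample suffices for polynomial $V$. An example is the Helmert basis, whose tree has depth $p-1$ and which has about $p^2/2$ non-zero entries.

**Scenario B: ill-conditioned HICA bases.** Let $X_1=S_1$ and $X_{l+1}=2S_l+S_{l+1}$. This basis is hierarchical: step $l$ merges $S_l$ with $X_{l+1}$, stores $S_l$ and keeps $S_{l+1}$. Since $(B^{-1})_{p1}=(-2)^{p-1}$, we have $\kappa\ge4^{p-1}$. However $\rho_l^2=4/5$ at every step, so Corollary 7 still gives a nearly linear sample size.

**Scenario C: linear networks.** Let $\mathbf X=\Theta\mathbf X+\mathbf S$, with $I-\Theta$ invertible. Suppose that the unknown undirected graph of $\Theta$ has treewidth $t$. Attach the row and the column of each vertex, as siblings, to a bag containing it in a binary tree decomposition. The graph edges crossing a cut are covered by $t+1$ vertices. Hence $I-\Theta$, and therefore $B$, has width at most $2(t+1)$. Planar graphs have $t=O(\sqrt p)$. Theorem 6(ii) then gives a nearly linear sample size for every planar network with polynomial $\kappa$ and kurtoses of a common sign.

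Table 1: Sample sizes sufficient in polynomial time under (2), up to logarithmic factors. The unstructured benchmark is $p^2$ in every row.

| Mixing matrix | Further assumptions | Sample size |
|---|---|---|
| Hierarchical, any tree | $1-\rho_l^2\ge p^{-a}$, $a$ fixed | $p$ |
| Width $w$ | $\kappa$ polynomial in $p$ | $pw$ |
| Width $w$ | $\kappa$ polynomial, common sign | $p+w^2$ |
| Planar network | $\kappa$ polynomial, common sign | $p$ |

## 6. Conclusion

Under assumption (2), and with merged correlations at an inverse polynomial distance from $\pm1$, every HICA basis can be learned in polynomial time from a nearly linear sample. The error is optimal up to logarithmic factors. No condition on the depth of the tree, on sparsity, or on the condition number of the whole basis is needed.

The result is theoretical. We have not optimized the logarithmic factors or the exponent of the running time, which depends on $\nu$. We do not know whether the term $\mathcal I$ can be removed from Theorem 6(i), nor whether the common sign is needed in Theorem 6(ii).

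## Appendix A: Proofs

**Proof of Lemma 1.** Give each active index a subtree, initially its row. At step $l$, join the subtrees of $\alpha_l$ and $\beta_l$, join the result with column $\beta_l$, and give the new subtree to $\alpha_l$. At the end join the remaining column.

After step $l$, the inactive coordinates of $\mathbf Y^{(l)}$ equal the corresponding sources, and the active coordinates involve only sources with active indices. Let the subtree of an active index $\alpha$ have rows $V$ and columns $N$. By induction, each $X_i$ with $i\in V$ is a linear combination of $Y_\alpha^{(l)}$ and the $S_v$ with $v\in N$. As this holds for every active index, $B_{V^c,N}=0$ and $B_{V,N^c}$ has rank at most one. The union of two such subtrees has cut rank at most two. Leaves have cut rank one, so $w\le2$.

Step $l$ multiplies the determinant of the full covariance matrix and that of the merged pair by the same factor. After the step the pair is uncorrelated, and the other variances are unchanged. Therefore
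$$\det\operatorname{Corr}(\mathbf Y^{(l-1)})=(1-\rho_l^2)\det\operatorname{Corr}(\mathbf Y^{(l)}).$$
Since $\mathbf Y^{(p-1)}=\mathbf S$, the formula follows. □

**Proof of Lemma 2.** If $k\ge m$, use a single group. Otherwise $k$ is at least the second term in (3), and for $C_0$ large this gives $\varepsilon m\ge1$. Put $t_0=e^{-s}/p$ and
$$\mathcal B=\begin{pmatrix}0&\bar B\\ \bar B'&0\end{pmatrix},\qquad f(x)=\frac2\pi\arctan\frac x{t_0}=\frac2\pi\int_{t_0}^\infty\operatorname{Re}\frac1{x+\mathrm it}\,dt.$$
Let $\widetilde O$ be the upper right block of $f(\mathcal B)$. It is obtained from $\bar B$ by replacing each singular value $\sigma$ by $f(\sigma)$. Since $0\le1-f(\sigma)\le\min\{1,t_0/\sigma\}$,
$$\|O-\widetilde O\|_F^2\le\varepsilon m+1/p\le2\varepsilon m. \tag{5}$$

Fix a node of an optimal tree and let $D=\operatorname{diag}(D_V,D_N)$. The commutator $[D,\mathcal B]$ has rank at most $2w$, and
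$$[D,(\mathcal B+\mathrm it)^{-1}]=-(\mathcal B+\mathrm it)^{-1}[D,\mathcal B](\mathcal B+\mathrm it)^{-1}.$$
This matrix has rank at most $2w$ and norm at most $\min\{2/t,\,4\sqrt p/t^2\}$. Integrating, the nuclear norm of $[D,f(\mathcal B)]$ is at most $Cw(s+\log p)$. Its operator norm is at most $2$, so its squared Frobenius norm obeys a bound of the same form. Hence the entries of $\widetilde O$ whose row and column are separated by this node have sum of squares at most $Cw(s+\log p)$.

While more than $k$ columns of $R$ remain in the tree, choose a lowest node with more than $k/2$ of them below it. Detach its remaining leaves as a group, which has at most $k$ columns of $R$. What is left at the end is the last group.

At most $2m/k$ nodes are chosen, and two leaves in different groups are separated by one of them. So the sum in (4), with $\widetilde O$ in place of $O$, is at most $(2m/k)Cw(s+\log p)\le\varepsilon m$. Together with (5), this proves (4). □

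**Proof of Lemma 3.** For $0\le t\le1$ let $H_t=(\bar B(I+tE)\bar B')^{1/2}$ and $A_t=H_t^{-1}\bar B$. Then $A_0=O$, and $A_t'A_t=(I+tE)^{-1}$ gives $\|A_t\|^2\le2$. Differentiating,
$$\dot A_t=-H_t^{-1}\dot H_tA_t,\qquad \dot H_tH_t+H_t\dot H_t=H_t(A_tEA_t')H_t .$$
In an eigenbasis of $H_t$, with eigenvalues $\sigma_i$, the second identity reads
$$(H_t^{-1}\dot H_t)_{ij}=\frac{\sigma_j}{\sigma_i+\sigma_j}(A_tEA_t')_{ij}.$$
The multiplier equals $\Pr(\sigma_i\xi<\sigma_j\xi')$, for independent standard exponential variables $\xi,\xi'$. It is thus an average of zero-one matrices of the form $1\{u_i<u_j'\}$.

Write the ranks of the $2p$ numbers $u_i,u_j'$ in binary, and classify the pairs with $u_i<u_j'$ by their first differing digit. This splits the zero-one matrix into $\lceil\log_22p\rceil$ parts. Each part is a union of rectangles with disjoint rows and disjoint columns, so entrywise multiplication by it does not increase the operator norm. Hence $\|\dot A_t\|\le C\|E\|\log p$, and we integrate over $t$. □

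**Proof of Lemma 4.** Write $Z=A\zeta$. The coordinates $\zeta_v$ are independent, and $\mathrm i\zeta_v$ has the same law as $\zeta_v$. Hence $E\zeta_v^j=0$ for $j=1,2,3$. Direct expansion gives $E\zeta_v^4=\gamma_v$. It follows that $EZ^{\otimes4}=T$.

Let $f$ be a homogeneous polynomial in $\zeta$ of degree $a\le3$, and let $|f|$ be the Euclidean norm of its coefficients. We claim that
$$\|f\|_{L^q}\le(Cq)^a|f|\qquad(q\ge2). \tag{6}$$
Write $f=\sum_v\sum_{j=1}^a\zeta_v^jf_{vj}(\zeta_1,\dots,\zeta_{v-1})$. The terms indexed by $v$ are martingale differences $\Delta_v$. These satisfy $\|\sum_v\Delta_v\|_{L^q}^2\le Cq\sum_v\|\Delta_v\|_{L^q}^2$ [14]. By independence, (2) and induction on the degree,
$$\|f\|_{L^q}^2\le Cq\sum_{v,j}(Cq)^j(Cq)^{2(a-j)}|f_{vj}|^2\le(C'q)^{2a}|f|^2 .$$

Now take $\|\Phi\|=\|\Psi\|=1$, and put $\xi=\Phi Z^{\otimes a}$, $\chi=\Psi Z^{\otimes(4-a)}$ and $Y=\operatorname{Re}(\xi\chi')$. Apply (6) to the linear forms and to the coordinates of $\xi$ and $\chi$. With the Cauchy–Schwarz inequality this gives
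$$\big(E\|Y\|^q\big)^{1/q}\le(Cq)^4d,\qquad \|E[YY']\|+\|E[Y'Y]\|\le Cd .$$

A batch provides $N\ge cn/L^2$ independent copies of $Y$. Truncate them at norm $C_bL^4d$. Taking $q$ proportional to $L$ shows that, with probability at least $1-n^{-b}/2$, no copy is affected. It also shows that the mean changes by at most $Cd/n$.

The matrix Bernstein inequality [16, Theorem 1.6] now bounds the deviation of the average by $C_b'(\sqrt{dL/N}+dL^5/N)$, except with probability $n^{-b}/2$. Since $\tau^2d\le1$ implies $d\le N$, the total error is at most $\tau\sqrt d$. □

**Proof of Lemma 5.** In this proof $c,C$ depend only on $\nu$, and not on $\varepsilon$ or $C_*$. We choose $\varepsilon$ small in terms of them. A round uses Lemma 4 at most $n^{C+1/\varepsilon}$ times, always with maps that are independent of the batch being used. We choose $b$, and then $C_*$, so that all these bounds hold with probability at least $1-n^{-2}/2$. Changing the sign of a source changes neither $T$ nor the claim, so we adjust signs freely.

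*Step 1: the similarities.* Let $M=PA$, so that $M_{iv}=x_i'a_v$. Put $H_{iv}=M_{iv}^2$ and $h_v=\sum_iH_{iv}$. Accuracy of the list gives $\|P-O_RO_R'\|\le C\eta$. Thus $M-OD_R$ has norm at most $C\eta$ and rank at most $2m$, and
$$\|M-OD_R\|_F^2\le Cm\eta^2. \tag{7}$$
In particular $h_v\le2$ for all $v$, $h_v\ge1-C\eta$ for $v\in R$, and $\sum_{v\in F}h_v\le Cm\eta^2$. Moreover
$$\tfrac12\|x_i\|^2\le\sum_vH_{iv}\le2\|x_i\|^2,\qquad\sum_i\|x_i\|^2=m.$$

Let $\alpha_{ij}$ be the similarity computed with $T$ in place of its estimates. Put $g^R_{ij}=\sum_{v\in R}H_{iv}H_{jv}$, and define $g^F_{ij}$ likewise. We claim that
$$c\,g^R_{ij}-C\,g^F_{ij}\le\alpha_{ij}\le C(g^R_{ij}+g^F_{ij}). \tag{8}$$
In variant II, $\alpha_{ij}=|\sum_v\gamma_vH_{iv}H_{jv}|$, and (8) follows from the common sign. In variant I, $\alpha_{ij}=\|M\Lambda M'\|_F^2$ with $\Lambda=\operatorname{diag}_v(\gamma_vM_{iv}M_{jv})$. Split $\Lambda$ according to $R$ and $F$. Then (8) follows because $\|M\|\le2$ and the smallest singular value of $M_R$ is at least $1/2$.

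Write $r_{ij}=\|x_i\|\|x_j\|$. We also claim that
$$|\widehat\alpha_{ij}-\alpha_{ij}|\le\alpha_{ij}/2+\theta r_{ij}^2. \tag{9}$$
In variant II, Lemma 4 with $d=1$ bounds the error by $\tau r_{ij}^2\le\theta r_{ij}^2$.

In variant I, let $E_1,E_2$ be the errors of the two matrices in the inner product. Lemma 4 with $d=m$ gives $\|E_1\|\le\tau r_{ij}\sqrt m$, and so $\|E_1\|_F\le\tau r_{ij}m$. With $d=1$ it gives $|\langle E_t,Y\rangle|\le\tau r_{ij}\|Y\|_F$ for a matrix $Y$ independent of $E_t$. Use this with $Y=M\Lambda M'$ for $t=1,2$, and with $Y=E_1$ for $t=2$. The error is at most
$$2\tau r_{ij}\sqrt{\alpha_{ij}}+m\tau^2r_{ij}^2\le\alpha_{ij}/2+3m\tau^2r_{ij}^2 .$$
Since $3m\tau^2\le3\varepsilon^4/k\le\theta$, this proves (9).

By (8), (9) and the definition of $J_i$,
$$j\in J_i\ \Rightarrow\ \theta r_{ij}^2\le C(g^R_{ij}+g^F_{ij}),\qquad j\notin J_i\ \Rightarrow\ g^R_{ij}\le C(\theta r_{ij}^2+g^F_{ij}). \tag{10}$$

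*Step 2: the subspaces are small and contain half of the missing sources.* If $x_i=0$ then $J_i$ is empty. Otherwise the first part of (10) gives
$$\operatorname{tr}K_i\le\frac C{\theta\|x_i\|^2}\sum_vH_{iv}h_v\le\frac C\theta .$$
Hence $\dim U_i\le Ck/\varepsilon$.

Call $H_{iv}$ the mass of the pair $(i,v)$. The pair is *internal* if $v\in R$ and $i,v$ lie in the same group. By (4) and (7), the other pairs have total mass at most $C\varepsilon m$. Call a row *good* if at least half of its mass is internal. Call a pair *regular* if it is internal and its row is good. In a row that is not good, the internal mass is smaller than the rest. So the pairs that are not regular have total mass at most $C\varepsilon m$.

A group has internal mass at most $2k$. Its good rows therefore satisfy $\sum\|x_i\|^2\le8k$. Now consider
$$\mathcal D=\sum_{v\in R}\sum_i\sum_{j\notin J_i}H_{iv}H_{jv}.$$
Since $h_v\le2$, the terms in which $(i,v)$ or $(j,v)$ is not regular contribute at most $C\varepsilon m$. In the other terms, $i$ and $j$ are good rows of the same group. By the second part of (10), these contribute at most
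$$C\theta\cdot8k\cdot m+C\sum_{v\in F}h_v^2\le C\varepsilon m.$$

Thus $\mathcal D\le C\varepsilon m$. By Markov's inequality and $h_v\ge1/2$, for at least $m/2$ indices $v\in R$ there is a row $i$ with $\sum_{j\notin J_i}H_{jv}\le C\varepsilon$. For this row,
$$a_v'K_ia_v=\sum_{j\in J_i}H_{jv}\ge1-C\varepsilon .$$
We have $0\preceq K_i\preceq I$ and $I-K_i\succeq\frac12(I-\Pi_i)$. Since $\|a_v-o_v\|\le\varepsilon$, it follows that
$$\|o_v-\Pi_io_v\|\le C\sqrt\varepsilon. \tag{11}$$

*Step 3: each such source yields a candidate.* Fix $v,i$ satisfying (11). Drop the index $i$ and put $d=\dim U$, so that $\tau d\le Ck\tau/\varepsilon\le C\varepsilon$.

Let $\mathcal T$ and $\widehat{\mathcal T}$ be the compressions of $T$ and $\widehat T$ to the symmetric matrices with range in $U$. Lemma 4 with $a=2$ and dimension $d^2$ gives $\|\widehat{\mathcal T}-\mathcal T\|\le\tau d\le C\varepsilon$. The nuclear norm of $\mathcal T$ is at most $C\sum_u\|\Pi a_u\|^4\le Cd$. By Weyl's inequality, $\dim\mathcal V\le Cd$.

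As an operator on matrices, $T$ is within $C\eta$ of $\sum_u\gamma_uo_u^{\otimes4}$, because $\|A\otimes A-O\otimes O\|\le C\eta$. By (11), the matrix $\phi=\Pi o_vo_v'\Pi$ therefore satisfies $\|\widehat{\mathcal T}\phi-\gamma_v\phi\|_F\le C\sqrt\varepsilon$. The eigenvalues discarded in forming $\mathcal V$ are at distance at least $1/(2\nu)$ from $\gamma_v$. Hence some $\psi\in\mathcal V$ with $\|\psi\|_F=1$ satisfies $\|\psi-o_vo_v'\|_F\le C\sqrt\varepsilon$.

Write a Gaussian draw as $G=g\psi+G_0$, with $g$ standard normal and independent of $G_0$. With probability at least $cp^{-1/\varepsilon}$,
$$g\ge\sqrt{(\log p)/\varepsilon},\qquad\max_u|a_u'G_0a_u|\le C\sqrt{\log p},\qquad\|G_0\|_F\le C\sqrt d .$$
Some draw has these properties except with probability $e^{-cn}$. Summed over $v$ this is at most $n^{-2}/2$, because $\eta\le\varepsilon$ forces $n\ge p$ and $n$ large.

For such a draw, $a_u'(G/g)a_u$ is within $C\sqrt\varepsilon$ of $1\{u=v\}$ for every $u$. Since $T(G)=A\operatorname{diag}(\gamma_ua_u'Ga_u)A'$, we obtain
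$$\|T(G/g)-\gamma_vo_vo_v'\|\le C\sqrt\varepsilon .$$
By Lemma 4, $\|\Pi(\widehat T-T)(G/g)\Pi\|\le\tau\sqrt d\,\|G/g\|_F\le C\tau d\le C\varepsilon$. By (11) and the Davis–Kahan theorem [19, Theorem 4.5.5], the resulting candidate is within $C\sqrt\varepsilon$ of $\pm o_v$.

*Step 4: the test.* For every candidate $y$, Lemma 4 in dimension $p$ and the bound $\|A-O\|\le\eta$ give
$$\Big\|\widehat T(y,y)-\sum_u\gamma_u(o_u'y)^2o_uo_u'\Big\|\le C\eta .$$
If $y$ is accepted, the two largest singular values of the second matrix differ by at least $1/(4\nu)$. The leading eigenvector of $\widehat T(y,y)$ is then within $C\eta$ of some $\pm o_u$. If $y$ is within $C\sqrt\varepsilon$ of $\pm o_v$, it is accepted and $u=v$.

After the test, the list therefore has one vector for each index of an enlarged set, again called $F$, which misses at most $m/2$ columns. Each vector is within $\sqrt\varepsilon$ of its column.

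*Step 5: the refinement.* Put $e=\max_v\|\widehat o_v-o_v\|$ and $\beta=\|\widehat O_F-O_F\|$, and suppose $e\le\sqrt\varepsilon$. Write $A'\widehat O_F=I_F+E$, where $I_F$ consists of the columns of $I$ in $F$. The columns of $E$ have norm at most $e+\eta\le2\sqrt\varepsilon$, and $\|E\|\le2\beta+\eta$.

Let $E_0$ be $E$ with its entries $(v,v)$ set to zero. With $\circ$ denoting the entrywise product,
$$(A'\widehat O_F)^{\circ3}=I_F\Delta+E_0\circ E_0\circ E,$$
where $\Delta$ is diagonal with entries in $[1/2,2]$. The norm of $Y\circ Y'$ is at most the largest column norm of $Y$ times $\|Y'\|$ [6, Theorem 5.5.3]. So the last term has norm at most $4\varepsilon(2\beta+\eta)$. Its columns have norm at most $4\varepsilon(e+\eta)$.

Before normalization, the updated list is
$$A\Gamma(A'\widehat O_F)^{\circ3}+\Xi,\qquad\Gamma=\operatorname{diag}(\gamma_v),$$
where $\Xi$ is the sampling error. By Lemma 4, each column of $\Xi$ has norm at most $\eta$.

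To bound $\|\Xi\|$, let $\Phi$ have rows $\widehat o_v^{\otimes3}$, so that $\Phi\Phi'=(\widehat O_F'\widehat O_F)^{\circ3}$. Entrywise multiplication by a correlation matrix does not increase the norm. Thus $\|\Phi\|\le1+\beta$, and Lemma 4 gives $\|\Xi\|\le\eta(1+\beta)$.

The updated list therefore equals $O_F\Gamma_F\Delta+\mathcal E$, where $\|\mathcal E\|\le C(\varepsilon\beta+\eta)$ and the columns of $\mathcal E$ have norm at most $C(\varepsilon e+\eta)$. The diagonal entries of $\Gamma_F\Delta$ are bounded away from zero. After normalization and changes of sign, and for $\varepsilon$ small, the new errors satisfy
$$e^+\le e/2+C\eta,\qquad\beta^+\le\beta/2+C\eta .$$
The condition $e\le\sqrt\varepsilon$ is preserved. Initially $\beta\le\sqrt p$, so after $\lceil\log_2n\rceil$ iterations $\beta\le\sqrt p/n+2C\eta\le(2C+1)\eta$. This last $C$ does not involve $C_1$, and we take $C_1=2C+1$. □

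**Proof of Theorem 6.** Either sample size condition gives $\eta\le\varepsilon$. We use the standard bound for sub-Gaussian sample covariances [19, Theorem 4.6.1]. With probability at least $1-n^{-2}$, the rows of $\bar B$ have norms in $[1/2,2]$, and $\widehat\Sigma=\bar B(I+E)\bar B'$ with $\|E\|\le CL\sqrt{(p+L)/n}$. Then $\|\bar B\|\le2\sqrt p$, and Lemma 3 gives $\|A-O\|\le\eta$. We condition on the first two batches.

Let $\sigma_j^2$ be the eigenvalues of $\operatorname{Corr}(\mathbf X)$, which sum to $p$. Then
$$\sum_j\log_+(1/\sigma_j)=\mathcal I+\sum_j\log_+\sigma_j\le\mathcal I+p .$$
The singular values $\bar\sigma_j$ of $\bar B$ satisfy $\bar\sigma_j\ge\sigma_j/2$. Hence $\sum_j\log_+(1/\bar\sigma_j)\le\mathcal I+2p$. We now check (3) for every $m$.

In case (i), take $s=(\mathcal I+2p)/(\varepsilon m)$. At most $\varepsilon m$ of the $\bar\sigma_j$ are smaller than $e^{-s}$. If $k^*$ is the least integer satisfying (3), then
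$$mk^*\le C\min\{p^2,\ w(p+\mathcal I)L\}.$$
Since $\tau^{-2}=n/(C_*^2L^{12})$, the sample size condition gives $mk^*\le\varepsilon^4/\tau^2$. Thus $k\ge k^*$.

In case (ii), take $s=\log(2\sqrt\kappa)$. No $\bar\sigma_j$ is smaller than $e^{-s}$, and $k^*\le Cw\log(p\kappa)$. The sample size condition gives $k^*\le\varepsilon^2/\tau$, so again $k\ge k^*$.

Lemma 2 therefore applies to whichever set $R$ remains, and Lemma 5 applies in every round. With total probability at least $1-1/n$, the algorithm ends with an accurate list of all $p$ columns. Up to order and signs,
$$\|\widehat WB-I\|=\|\widehat O'A-O'O\|\le\|\widehat O-O\|\,\|A\|+\|A-O\|\le C\eta .\qquad\square$$

**Proof of Proposition 8.** Let each source be the sum of a standard Gaussian variable and an independent random sign, divided by $\sqrt2$. Its kurtosis is $-1/2$, and (2) holds with $\nu=2$. Its density is proportional to $e^{-V}$, where $V(x)=x^2-\log\cosh(\sqrt2x)$ and $V''\le2$.

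Integration by parts gives $E[V'(S_i)S_j]=1\{i=j\}$. For orthogonal $B$, the Kullback–Leibler divergence of $B\mathbf S$ from $\mathbf S$ is therefore
$$E\sum_i\big[V((B\mathbf S)_i)-V(S_i)\big]\le\operatorname{tr}(B-I)+\|B-I\|_F^2=\tfrac12\|B-I\|_F^2 .$$

Let $\varphi^2=c_1/\max\{n,p\}$, with $c_1$ a small constant. For $\xi\in\{\pm1\}^{p-1}$, define $B_\xi$ by letting step $l$ rotate the coordinates $p$ and $l$ through the angle $\xi_l\varphi$ and deactivate $l$. The diagonal entries of $B_\xi$ are $\cos\varphi$, except for the last, which is $\cos^{p-1}\varphi$. Hence $\|B_\xi-I\|_F^2\le2p\varphi^2$, and the divergence for $n$ observations is at most $c_1p$.

For $l<p$, entry $l$ of the last column of $B_\xi$ is $\xi_l\sin\varphi\cos^{p-1-l}\varphi$. By the Varshamov–Gilbert bound [17], there are at least $2^{(p-1)/8}$ sign vectors at mutual Hamming distance at least $(p-1)/8$. The corresponding matrices are at mutual distance at least $c\varphi\sqrt p$. They all lie within $1/4$ of $I$, so this separation persists after any signed permutation.

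For orthogonal $B$ we have $\ell(\widehat W,B)=\min_Q\|Q\widehat W-B'\|$. An estimate with loss below half the separation therefore identifies $\xi$. By Fano's inequality [17], for $c_1$ small and $p\ge p_0$, this fails with probability at least $1/2$ for some $\xi$. □
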